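\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}{Example}
\newtheorem{pro}{Problem}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bR}{\mathbb R}
\newcommand{\sys}{(\cA,\cL,\cC)}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

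\title{Exact graph conditions for nominal and uniform fault detection and isolation in linear structured systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fault detection and isolation (FDI) problem for families of linear systems described by zero/nonzero/arbitrary pattern matrices. Jia, Trentelman and Camlibel gave a sufficient condition for solvability for all members of such a family, and left open both exact conditions and observer stability. For arbitrary patterns, we give necessary and sufficient graph conditions, checkable in polynomial time, for three properties. The first is solvability for all nominal members, meaning those in which each fault has its generic relative degree. The second is uniform solvability, in which all members are given the same scalar fault responses. This condition is strictly weaker than the known sufficient one. The third is uniform solvability with stable observers. Next, we give an exact combinatorial condition for solvability when the relative degrees exceed their generic values by at most one. Finally, we show that this case is coNP-complete, and that an excess of two makes the problem complete for the universal theory of the reals.
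\end{abstract}

\section{Introduction}

The subject of this paper is the FDI problem for linear time-invariant (LTI) systems whose coefficients are not known exactly. In the geometric approach of Massoumnia \cite{M86}, one looks for an observer that confines the effects of different faults to independent subspaces of the output space. If there is such an observer, the FDI problem is called solvable.

Often one only knows which coefficients are zero, which are nonzero and which are arbitrary. This information defines a family of systems, called a linear structured system \cite{JWTC}. One line of research asks for solvability for generic parameter values, see, e.g., \cite{CDSM}. We follow a second line, which asks for guarantees that also cover exceptional values. Rapisarda, Everts and Camlibel \cite{REC} obtained such guarantees for systems defined on graphs.

The closest earlier work is that of Jia, Trentelman and Camlibel \cite{JTC}, who treat general patterns. They multiply pattern matrices to form a pattern $\cR$, and prove that full column rank of $\cR$ implies solvability for all members. They show that the converse fails, and list exact conditions and stable observers as open problems. Products of patterns lose the dependencies between entries, and for this reason the later calculus of Shali et al.\ \cite{SWCT} also gives only a sufficient condition where products occur. We do not know of a sharper condition for this FDI problem than that of \cite{JTC}.

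Our results are organized by the \emph{indices} of the faults, that is, their relative degrees. A member is \emph{nominal} if all its indices take their generic values. Our contributions are as follows.
\begin{enumerate}
\item For arbitrary patterns, we give a necessary and sufficient graph condition for solvability for all nominal members (Theorem~\ref{t:nominal}). It uses a pattern $\cT$ built from shortest paths to the sensors.
\item We prove that $\cT$ is colorable if and only if all members are nominal and solvable, and if and only if the problem can be solved with the same scalar fault responses for all members (Theorem~\ref{t:uniform}). This strictly improves the main theorem of \cite{JTC}.
\item We give a necessary and sufficient graph condition for the latter, uniform, problem to be solvable with stable observers (Theorem~\ref{t:stable}).
\item We characterize solvability when the indices exceed their generic values by at most one (Theorem~\ref{t:one}). This case is coNP-complete, and the case of excess two is $\forall\bR$-complete (Theorem~\ref{t:hard}). So, unless $\mathrm P=\mathrm{NP}$, no polynomial-time test is exact for the unrestricted problem.
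\end{enumerate}

Several tools come from earlier work. Passing to the tight entries of a polynomial matrix is the device of combinatorial relaxation \cite{Mu}. Van Waarde, Tesi and Camlibel \cite{WTC} test left invertibility exactly on the graph of a network, in a model whose edges carry arbitrary nonzero transfer functions. Nominal members play a role similar to that of the distance-information preserving matrices in \cite{WCT}. Our observer gain is dual to the decoupling feedback of \cite{FW}, and absorbing invariant zeros into the fault subspaces is classical \cite{M86}.

Section~\ref{s:pre} collects preliminaries and states the problem. Section~\ref{s:single} treats a single system, and Section~\ref{s:pencil} proves an algebraic condition for pattern pencils. The graph conditions follow in Sections~\ref{s:graph} and~\ref{s:stable}. Section~\ref{s:vary} deals with varying indices, and Section~\ref{s:con} concludes.

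\section{Preliminaries and problem statement}\label{s:pre}

We write $M_i$ for the $i$th column of a matrix $M$. A square matrix or a polynomial is \emph{Hurwitz} if its eigenvalues or roots have negative real parts.

\subsection{The FDI problem for LTI systems}

Let $(A,L,C)$ denote the system
\[
\dot x=Ax+Lf,\qquad y=Cx,
\]
with state $x\in\bR^n$, fault $f\in\bR^q$ and output $y\in\bR^p$. For the observer $\dot{\hat x}=(A+GC)\hat x-Gy$, the transfer matrix from $f$ to $y-C\hat x$ is
\[
H_G(s)=C(sI-A-GC)^{-1}L .
\]
Let $\cV_i$ be the smallest $(A+GC)$-invariant subspace that contains $L_i$. The gain $G$ \emph{solves the FDI problem} if $C\cV_1,\dots,C\cV_q$ are nonzero and their sum is direct. We call the system \emph{solvable} if such a gain exists.

The \emph{index} $d_i$ is the least integer $d\ge1$ with $CA^{d-1}L_i\ne0$, if there is one.

\begin{prp}[{\cite[Theorem 2]{JTC}}]\label{p:R}
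The system $(A,L,C)$ is solvable if and only if all indices exist and
\[
R=\mat{CA^{d_1-1}L_1&\cdots&CA^{d_q-1}L_q}
\]
has full column rank.
\end{prp}

We call $\lambda\in\mathbb C$ an \emph{invariant zero} if
\[
P_L(s)=\mat{A-sI&L\\C&0}
\]
does not have full column rank at $s=\lambda$.

\subsection{Pattern matrices and colorability}

A \emph{pattern} $\cM$ is a matrix over $\{0,*,?\}$. Its class $\cP(\cM)$ consists of the real matrices that are zero at each $0$ and nonzero at each $*$. We call $*$ and $?$ the \emph{nonzero symbols}. We write $\cO$ for a zero pattern and $\cI$ for a diagonal pattern with $*$ on the diagonal. Sums and products are formed as in \cite{JTC}: $0$ acts as usual, a sum of two nonzero symbols is $?$, and a product of two nonzero symbols is $*$ if both are $*$ and is $?$ otherwise.

We state the color change rule in terms of columns. Initially all columns are white. If a row has exactly one nonzero symbol in the white columns, and this symbol is $*$, then the row colors that column black. This is repeated as long as possible. We call $\cM$ \emph{colorable} if all columns become black. In the terminology of \cite{JWTC,JTC}, this says that the graph $G(\cM^\top)$ is colorable.

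\begin{prp}[{\cite[Theorem 11]{JWTC}}]\label{p:color}
All matrices in $\cP(\cM)$ have full column rank if and only if $\cM$ is colorable.
\end{prp}

\subsection{Linear structured systems and problem formulation}

The \emph{members} of the structured system $\sys$ are the systems with $A\in\cP(\cA)$, $L\in\cP(\cL)$ and $C\in\cP(\cC)$. The structured system is \emph{solvable} if all its members are.

Let $\eta_i$ be the least integer $\eta\ge1$ with $\cC\cA^{\eta-1}\cL_i\ne\cO$. If some $\eta_i$ does not exist, then no member is solvable. \emph{We therefore assume throughout that all $\eta_i$ exist.} This is the necessary condition of \cite[Theorem 5]{JTC}. The sufficient condition of \cite[Theorems 6 and 9]{JTC} is colorability of
\[
\cR=\mat{\cC\cA^{\eta_1-1}\cL_1&\cdots&\cC\cA^{\eta_q-1}\cL_q}.
\]

For a member and $j=0,1$, let $R^j$ be the matrix with columns
\[
R^j_i=CA^{\eta_i-1+j}L_i .
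\]
Whenever $d_i$ exists we have $d_i\ge\eta_i$. The member is \emph{nominal} if $d_i=\eta_i$ for all $i$, that is, if $R^0$ has no zero column. This holds when all free entries are positive. Since $R^0$ is polynomial in these entries, the nominal members form an open dense subset of the family.

\begin{defn}\label{d:solv}
Let $\sigma\ge0$ be an integer. We call $\sys$
\begin{enumerate}
\item \emph{$\sigma$-solvable} if each member is solvable and satisfies $d_i\le\eta_i+\sigma$ for all $i$;
\item \emph{uniformly solvable} if there are nonzero real rational functions $h_1,\dots,h_q$ such that, for each member, there are a gain $G$ and a matrix $Q\in\bR^{p\times q}$ of full column rank with
\begin{equation}\label{e:uniform}
H_G(s)=Q\diag(h_1(s),\dots,h_q(s));
\end{equation}
\item \emph{uniformly solvable with stable observers} if, in addition, each $G$ can be chosen with $A+GC$ Hurwitz.
\end{enumerate}
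\end{defn}

Equation \eqref{e:uniform} gives $C\cV_i=\im Q_i$, so uniform solvability implies solvability. The matrices $G$ and $Q$ may depend on the member. After applying a left inverse of $Q$, however, the $i$th residual is $h_i(s)f_i$ for every member.

\begin{prp}[{\cite[Lemma 1 and proof of Theorem 4]{SWCT}}]\label{p:zeros}
No member of $\sys$ has a nonzero invariant zero if and only if $\smat{\cA+\cI&\cL\\ \cC&\cO}$ is colorable.
\end{prp}

\begin{pro}
Given $\sys$, find necessary and sufficient conditions for solvability of all nominal members and for the properties in Definition~\ref{d:solv}, and determine which of them can be tested efficiently.
\end{pro}

\section{Assigning the fault responses of a single system}\label{s:single}

We begin with the observer construction. It is classical in substance \cite{FW,M86}, and we prove it in the form that we need.

\begin{lem}\label{l:design}
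Let $(A,B,C)$ be solvable, with indices $\nu_i$ and matrix $R$ as in Proposition~\ref{p:R}. Let $\Pi=\diag(\pi_1,\dots,\pi_q)$, where $\pi_i$ is a monic real polynomial of degree $\nu_i$. Then there is a gain $G$ with
\begin{equation}\label{e:design}
C(sI-A-GC)^{-1}B=R\,\Pi(s)^{-1}.
\end{equation}
If all $\pi_i$ are Hurwitz and $(A,B,C)$ has no invariant zeros, then $G$ can be chosen with $A+GC$ Hurwitz.
\end{lem}

\begin{proof}
Put $R^+=(R^\top R)^{-1}R^\top$ and
\[
G_0=-\mat{\pi_1(A)B_1&\cdots&\pi_q(A)B_q}R^+ .
\]
Let $G$ be any gain with $GR=G_0R$, and put $F=A+GC$. Then $F^kB_i=A^kB_i$ for $k<\nu_i$, and
\[
\pi_i(F)B_i=\pi_i(A)B_i+GR_i=0.
\]
The polynomial $\psi_i(s,t)=(\pi_i(s)-\pi_i(t))/(s-t)$ is monic of degree $\nu_i-1$ in $t$. Hence the matrix $Y(s)$ with columns $\psi_i(s,F)B_i=\psi_i(s,A)B_i$ satisfies
\begin{equation}\label{e:Y}
(sI-F)Y(s)=B\Pi(s),\qquad CY(s)=R.
\end{equation}
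This proves \eqref{e:design}.

For the second claim, put $E=I-RR^+$ and $F_0=A+G_0C$. Suppose that $F_0x=\lambda x$ and $ECx=0$ with $\operatorname{Re}\lambda\ge0$. Then $Cx=Ru$ for some $u$. By \eqref{e:Y}, the vector $x'=Y(\lambda)u-x$ satisfies
\[
Cx'=0,\qquad (A-\lambda I)x'+B\Pi(\lambda)u=0.
\]
As there are no invariant zeros, $x'=0$ and $\Pi(\lambda)u=0$. Thus $u=0$ and $x=0$. So $(EC,F_0)$ is detectable, and $F_0+G_1EC$ is Hurwitz for some $G_1$. The gain $G=G_0+G_1E$ satisfies $GR=G_0R$ and has both properties.
\end{proof}

\section{An algebraic condition for pattern pencils}\label{s:pencil}

The condition of this section will be applied twice, at $s=\infty$ and at $s=0$.

A \emph{pattern pencil} is a pair $(\cM^0,\cM^1)$ of $(n+p)\times(n+q)$ patterns such that the leading $n\times n$ block of $\cM^0$ is lower triangular with $*$ on its diagonal. Its class consists of the matrices $M(z)=M^0+zM^1$ with $M^k\in\cP(\cM^k)$. The Schur complement of the leading block,
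\[
W(z)=M_{22}(z)-M_{21}(z)M_{11}(z)^{-1}M_{12}(z),
\]
has no pole at $0$.

We call a rational matrix $W$ \emph{reduced with orders} $k_1,\dots,k_q$ if $W(z)\diag(z^{-k_i})$ has no pole at $0$ and has full column rank there. This property is preserved under left multiplication by a rational matrix that is finite and invertible at $0$.

Name the rows of the pencil $x_1,\dots,x_n,y_1,\dots,y_p$ and its columns $x_1,\dots,x_n,f_1,\dots,f_q$. We regard these names as nodes, called states, sensors and faults. Draw an edge $c\to r$ of length $k$ whenever $\cM^k_{rc}\ne0$. Let $\delta(v)$ be the distance from $v$ to the set of sensors.

Delete the rows and columns of all states with $\delta=\infty$. The deleted columns vanish in all remaining rows, so $W$ does not change. For the same reason, $\delta(f_i)=\infty$ implies $W_i=0$. If all $\delta(f_i)$ are finite, define
\begin{equation}\label{e:T}
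\cT^j_{rc}=\cM^{\,j+\delta(c)-\delta(r)}_{rc},\qquad j=0,1,
\end{equation}
where $\cM^k=\cO$ for $k\notin\{0,1\}$. We call $\cT^0$ the \emph{tight pattern}. Let $\Gamma$ be the graph with an edge $c\to r$ whenever $c\ne r$ and $\cT^0_{rc}\ne0$.

\begin{lem}\label{l:scale}
Suppose that all $\delta(f_i)$ are finite, and put $T_{rc}(z)=z^{\delta(r)-\delta(c)}M_{rc}(z)$.
\begin{enumerate}
\item[(i)] The matrix $T(z)=T^0+zT^1+\cdots$ is polynomial. As $M$ ranges over its class, $(T^0,T^1)$ ranges over all of $\cP(\cT^0)\times\cP(\cT^1)$.
\item[(ii)] The graph $\Gamma$ is acyclic and contains a path from each node to a sensor. The state block of $T^0$ is nonsingular.
\item[(iii)] The Schur complement of the state block of $T(z)$ is $W(z)\diag(z^{-\delta(f_i)})$.
\end{enumerate}
\end{lem}

\begin{proof}
An edge $c\to r$ of length $k$ satisfies $\delta(c)\le k+\delta(r)$, so $T(z)$ is polynomial. Each entry of $M^0$ or $M^1$ occurs at most once in $(T^0,T^1)$, at the position given by \eqref{e:T}. This proves (i).

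The function $\delta$ does not increase along an edge of $\Gamma$, and an edge on which it is constant comes from $\cM^0$. Since the leading block of $\cM^0$ is triangular, $\Gamma$ has no cycle. After reordering the states, the state block of $T^0$ is therefore triangular with nonzero diagonal. Every shortest path to the sensors lies in $\Gamma$. This proves (ii).

The scalings of the state rows and columns cancel in the Schur complement, and $\delta$ vanishes on the sensors. This proves (iii).
\end{proof}

\begin{lem}\label{l:pencil}
For a pattern pencil, the following are equivalent.
\begin{enumerate}
\item[(a)] All $\delta(f_i)$ are finite and $\cT^0$ is colorable.
\item[(b)] There are integers $k_1,\dots,k_q$ such that $W$ is reduced with these orders for every $M$ in the class.
\end{enumerate}
In that case $k_i=\delta(f_i)$.
\end{lem}

\begin{proof}
Under (b) no column of $W$ is zero, so in both cases all $\delta(f_i)$ are finite. Let $S$ be the value of $W(z)\diag(z^{-\delta(f_i)})$ at $0$. By Lemma~\ref{l:scale}, $S$ is the Schur complement in $T^0$. By Proposition~\ref{p:color} and Lemma~\ref{l:scale}(i), statement (a) therefore holds if and only if $S$ has full column rank for every $M$. In particular, (a) implies (b).

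Assume (b). Choose $M$ so that $T^0$ has $-1$ on the diagonal of its state block and $1$ at all other nonzero symbols. Then $S_{ji}$ is the number of paths in $\Gamma$ from $f_i$ to $y_j$, so $S$ has no zero column. This forces $k_i=\delta(f_i)$. Now (b) says that $S$ always has full column rank.
\end{proof}

\section{Graph-theoretic conditions for solvability of the FDI problem}\label{s:graph}

We associate with $\sys$ the \emph{pencil at infinity}
\[
\cM^0=\mat{\cI&\cO\\ \cC&\cO},\qquad
\cM^1=\mat{\cA&\cL\\ \cO&\cO}.
\]
Scaling rows by nonzero constants preserves pattern classes. Up to such a scaling of the state rows, the class of this pencil thus consists of the matrices $\smat{zA-I&zL\\C&0}$ of the members. For these,
\[
W(z)=C(z^{-1}I-A)^{-1}L=\sum_{j\ge0}CA^jL\,z^{j+1}.
\]
A product of patterns has a nonzero symbol exactly where there is a corresponding walk. Hence $\delta(f_i)=\eta_i$, and
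\begin{equation}\label{e:expand}
W(z)\diag(z^{-\eta_i})=R^0+zR^1+O(z^2).
\end{equation}
We denote the tight pattern of this pencil by $\cT$. After deleting the states that do not reach a sensor, it is
\[
\cT=\mat{\cI+\cA'&\cL'\\ \cC&\cO},
\]
where $\cA'$ and $\cL'$ retain those entries $(r,c)$ of $\cA$ and $\cL$ for which $\delta(c)=\delta(r)+1$.

Even if $\cT$ is not colorable, the columns that stay white carry useful information.

\begin{defn}
Apply the color change rule to $\cT$ until it stops. Join two white columns if some row has a nonzero symbol in both. We call $\cT$ \emph{separated} if no connected component of the resulting graph contains two faults.
\end{defn}

\begin{lem}\label{l:sep}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\cT$ is not separated.
\item[(b)] For some member, the nonzero columns of $R^0$ are linearly dependent.
\item[(c)] For some nominal member, the columns of $R^0$ are linearly dependent.
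\end{enumerate}
\end{lem}

\begin{proof}
A member assigns to each edge $u\to v$ of $\Gamma$ a weight $t_{vu}$, which is an entry of $A$, $L$ or $C$. Define row vectors $\rho_v\in\bR^{1\times q}$ as follows: $\rho_{f_i}$ is the $i$th unit vector, and $\rho_v=\sum_ut_{vu}\rho_u$ at all other nodes. The vectors at the sensors are the rows of $R^0$. The kernel of $T^0$ consists of the vectors $\xi$ with $\xi_c=\rho_cf$, where $R^0f=0$.

We will perturb one weight at a time. Since $\Gamma$ is acyclic, adding $\varepsilon$ to $t_{vu}$ leaves $\rho_u$ unchanged and has the effect
\begin{equation}\label{e:rankone}
\rho_v\mapsto\rho_v+\varepsilon\rho_u,\qquad
R^0\mapsto R^0+\varepsilon b\rho_u,
\end{equation}
where $b\in\bR^p$ does not depend on $\varepsilon$. For small $\varepsilon$ the result is again a member, and nonzero columns of $R^0$ stay nonzero.

\emph{(b) implies (a).} Suppose that $\cT$ is separated, and let $R^0f=0$. The corresponding $\xi\in\ker T^0$ vanishes on the black columns, by induction on the coloring. No row meets two white components, so the restriction of $\xi$ to each component also lies in $\ker T^0$. A component contains at most one fault. Hence $f_iR^0_i=0$ for all $i$, and (b) fails.

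\emph{(a) implies (b).} Let $\xi$ be the indicator vector of the white columns, and let $J$ be the set of white faults. For a sensor $v$ we write $\xi_v=0$. In the white columns, each row has either no $*$ or at least two nonzero symbols. We can therefore choose each row in its pattern class so that its white entries sum to zero. Scaling the state rows to have diagonal entry $-1$ gives a member with $T^0\xi=0$.

Say that a node $v$ \emph{belongs to} a white fault if $\Gamma$ has a path from that fault to $v$ whose nodes, except possibly $v$, are white. A white state has a white in-neighbor, since otherwise its own row would color it. So every white node belongs to some fault. If no node belonged to two faults, the white columns met by any one row would all belong to the same fault, and $\cT$ would be separated. Hence we can choose a node $u$ that belongs to two faults, while none of its proper ancestors does.

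Let $v$ be a proper ancestor of $u$. We claim that the restriction of $\rho_v$ to $J$ is zero if $v$ is black, and is the unit vector of the fault to which $v$ belongs if $v$ is white. This is clear for faults. For a state $v$, all white in-neighbors belong to one fault. By induction, the restriction is a multiple of the unit vector of that fault, or is zero if there are no white in-neighbors. Its entries sum to $\xi_v$, which proves the claim.

Group the white in-neighbors of $u$ by the fault to which they belong. There are at least two groups. We can therefore replace the weights of their edges to $u$ by nonzero numbers that have total $\xi_u$ and a nonzero sum over each group. Then still $T^0\xi=0$, and by the claim there are distinct $i,j\in J$ with
\begin{equation}\label{e:mixed}
\rho_u(i)\ne0,\qquad \rho_u(j)\ne0.
\end{equation}

Since $\sum_{k\in J}R^0_k=0$, either (b) holds or $R^0_i=R^0_j=0$. In the second case $u$ is not a sensor, by \eqref{e:mixed}. Take a path from $u$ to a sensor and perturb its first edge $u\to v$ by a small $\varepsilon\ne0$. By \eqref{e:rankone}, property \eqref{e:mixed} now holds at $v$, and
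\[
R^0_i=\varepsilon\rho_u(i)b,\qquad R^0_j=\varepsilon\rho_u(j)b.
\]
If $b\ne0$, then (b) holds. Otherwise both columns are still zero, and we repeat the step at $v$. The columns cannot be zero once \eqref{e:mixed} holds at a sensor, so the process ends with (b).

\emph{(b) implies (c).} Among the members that satisfy (b), take one for which $R^0$ has the fewest zero columns. Choose $f$ and $i$ with $R^0f=0$ and $f_iR^0_i\ne0$. Suppose that $R^0_j=0$ for some $j$, so that $j\ne i$.

Take a path from the $j$th fault to a sensor, and treat its edges in order for as long as $R^0_j=0$. When the edge $u\to v$ is treated we will have $\rho_u(j)\ne0$, as is true for the first edge. First change the $j$th coordinate of $f$ so that $\rho_uf=0$. This preserves $R^0f=0$, because $R^0_j=0$. Then perturb the edge by a small $\varepsilon\ne0$. By \eqref{e:rankone}, we keep $R^0f=0$ and $f_iR^0_i\ne0$, and we obtain $\rho_v(j)\ne0$.

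At the latest when the sensor is reached, $R^0_j\ne0$. The new member satisfies (b) and has fewer zero columns, a contradiction. So the chosen member is nominal.

Finally, (c) clearly implies (b).
\end{proof}

This gives the first exact condition.

\begin{thm}\label{t:nominal}
All nominal members of $\sys$ are solvable if and only if $\cT$ is separated.
\end{thm}

\begin{proof}
A nominal member has $R=R^0$. Apply Proposition~\ref{p:R} and the equivalence of (a) and (c) in Lemma~\ref{l:sep}.
\end{proof}

The second exact condition covers all members.

\begin{thm}\label{t:uniform}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\cT$ is colorable.
\item[(b)] $\sys$ is $0$-solvable.
\item[(c)] $\sys$ is uniformly solvable.
\end{enumerate}
In that case one can take $h_i=1/\pi_i$ for any monic real polynomials $\pi_i$ of degrees $\eta_i$.
\end{thm}

\begin{proof}
Under (a), Lemma~\ref{l:pencil} and \eqref{e:expand} show that $R^0$ has full column rank for every member. So every member is nominal and solvable, which is (b). Lemma~\ref{l:design} with $B=L$ shows that (b) implies (c), with the stated $h_i$.

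Assume (c). For each member we have
\[
C(sI-A)^{-1}L=\bigl(I-C(sI-A)^{-1}G\bigr)H_G(s),
\]
and the first factor on the right tends to $I$ as $s\to\infty$. By \eqref{e:uniform}, $W$ is therefore reduced, and its orders are the relative degrees of the $h_i$. These do not depend on the member, so Lemma~\ref{l:pencil} gives (a).
\end{proof}

Both tests take polynomial time, since they only need distances, the color change rule and connected components. Together they sharpen both conditions of \cite{JTC}.

\begin{cor}\label{c:chain}
We have
\begin{align*}
\cR\text{ colorable}&\ \Rightarrow\ \cT\text{ colorable}\\
&\ \Rightarrow\ \sys\text{ solvable}\ \Rightarrow\ \cT\text{ separated}.
\end{align*}
Moreover, solvability is equivalent to colorability of $\cT$ in each of the following cases:
\begin{enumerate}
\item[(i)] all members are nominal, as happens when each column of $\cR$ contains a $*$;
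\item[(ii)] $\cC\cA^j\cL_i=\cO$ for all $i$ and all $j\ge\eta_i$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $R^0\in\cP(\cR)$, colorability of $\cR$ implies $0$-solvability. The implications now follow from Theorems~\ref{t:nominal} and~\ref{t:uniform}. In case (ii), a member that is not nominal lacks an index. So in both cases solvability is the same as $0$-solvability.
\end{proof}

The next two examples show that none of the three implications can be reversed.

\begin{ex}
In \cite[Example 2]{JTC} one has $\cA=\cO$, $\cL=\smat{*&*\\0&*}$ and $\cC=\smat{*&*\\ *&0}$. Here
\[
\cR=\mat{*&?\\ *&*},\qquad
\cT=\mat{*&0&*&*\\0&*&0&*\\ *&*&0&0\\ *&0&0&0}.
\]
The pattern $\cR$ is not colorable. In $\cT$, rows $4,3,2,1$ color columns $1,2,4,3$ in this order. Thus the system is uniformly solvable.
\end{ex}

\begin{ex}
Let $\cL=\smat{*\\ *}$ and $\cC=\mat{*&*}$. For any $\cA$, the pattern $\cT$ is separated but not colorable. If $\cA=\cO$, then a member with $CL=0$ is not solvable. If $\cA=\smat{0&0\\ *&0}$, then $CAL\ne0$ for all members, and the system is $1$-solvable.
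\end{ex}

\section{A graph-theoretic condition for uniform solvability with stable observers}\label{s:stable}

Stability also involves the behavior of the system at $s=0$. Suppose that $\smat{\cA\\ \cC}$ is colorable. List its columns in the order in which they are colored. Move the rows that color them to the top, in the same order. The top $n\times n$ block is then lower triangular with $*$ on its diagonal. Applying the same permutations to
\[
\mat{\cA&\cL\\ \cC&\cO}\quad\text{and}\quad\mat{\cI&\cO\\ \cO&\cO}
\]
gives a pattern pencil, which we call the \emph{pencil at the origin}. Up to nonzero constant row factors, its class consists of the permuted matrices $P_L(s)$ of the members.

Let $\mu_i$ be the distance $\delta(f_i)$ in this pencil. If all $\mu_i$ are finite, let $\cZ$ be its tight pattern. The following theorem holds for any choice of the coloring order.

\begin{thm}\label{t:stable}
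The system $\sys$ is uniformly solvable with stable observers if and only if
\begin{enumerate}
\item[(i)] $\cT$, $\smat{\cA\\ \cC}$ and $\smat{\cA+\cI&\cL\\ \cC&\cO}$ are colorable, and
\item[(ii)] all $\mu_i$ are finite and $\cZ$ is colorable.
\end{enumerate}
In that case one can take $h_i(s)=s^{\mu_i}/\pi_i(s)$ for any monic real Hurwitz polynomials $\pi_i$ of degrees $\eta_i+\mu_i$.
\end{thm}

\begin{proof}
We write $W_L(s)$ for the Schur complement in the permuted matrix $P_L(s)$.

\emph{Necessity.} The pattern $\cT$ is colorable by Theorem~\ref{t:uniform}. For each member, choose $G$ and $Q$ as in \eqref{e:uniform} with $F=A+GC$ Hurwitz. Note that the $h_i$ have no poles with $\operatorname{Re}s\ge0$. If $Ax=0$ and $Cx=0$, then $Fx=0$ and so $x=0$. Hence $\smat{\cA\\ \cC}$ is colorable.

Let $\lambda$ be an invariant zero of a member, with $\operatorname{Re}\lambda\ge0$. Then $(F-\lambda I)x+Lf=0$ and $Cx=0$ for some $(x,f)\ne0$. It follows that $f\ne0$ and $H_G(\lambda)f=0$. So $\lambda$ is a zero of the fixed nonzero function $h_1\cdots h_q$.

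Now suppose that a member $(A,L,C)$ has any invariant zero $\lambda\ne0$. For real $t\ne0$, the member $(tA,L,C)$ has the invariant zero $t\lambda$. Infinitely many of these numbers have nonnegative real part, which is impossible. By Proposition~\ref{p:zeros}, this completes the proof of (i).

For (ii), put $\Phi(s)=\smat{A-sI\\C}$. Let $N_1(s)$ be the matrix $\mat{-M_{21}M_{11}^{-1}&I}$ formed from the permuted $P_L(s)$, with the permutation undone. Put
\[
N_2(s)=\mat{C(sI-F)^{-1}&I+C(sI-F)^{-1}G}.
\]
Then $N_1\Phi=N_2\Phi=0$, and
\[
N_1\smat{L\\0}=W_L,\qquad N_2\smat{L\\0}=H_G.
\]
Neither $N_1$ nor $N_2$ has a pole at $0$. Each has a constant right inverse, which for $N_2$ is $\smat{-G\\I}$. The rows of each are thus a basis of the $p$-dimensional left kernel of $\Phi$ over $\bR(s)$. So $N_1=UN_2$ for an invertible rational matrix $U$. Multiplying by the right inverses shows that $U$ and $U^{-1}$ have no pole at $0$.

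Consequently $W_L=UQ\diag(h_i)$ is reduced, and its orders are the orders of vanishing of the $h_i$ at $0$. These do not depend on the member, so Lemma~\ref{l:pencil} gives (ii).

\emph{Sufficiency.} Fix a member. By (i), it is nominal and solvable and has no nonzero invariant zero. By (ii) and Lemma~\ref{l:pencil}, $W_L$ is reduced with orders $\mu_i$. We will construct a matrix $B$ such that
\begin{equation}\label{e:B}
A^{\mu_i}B_i=L_i,\qquad CA^kB_i=0\quad(0\le k<\mu_i).
\end{equation}

If $\mu_i=0$, take $B_i=L_i$. Otherwise, solve the $n$ equations in
\[
(A-sI)w(s)+L_i=0,\qquad Cw(s)=0
\]
that were moved to the top. This gives a power series $w(s)=\sum_{k\ge0}w_ks^k$. The left-hand sides of the other $p$ equations form the $i$th column of $W_L$, which is $O(s^{\mu_i})$. Comparing coefficients gives $Aw_0=-L_i$, $Aw_k=w_{k-1}$ for $1\le k<\mu_i$, and $Cw_k=0$ for $0\le k<\mu_i$. Hence $B_i=-w_{\mu_i-1}$ satisfies \eqref{e:B}.

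By \eqref{e:B}, the system $(A,B,C)$ has indices $\eta_i+\mu_i$ and the same matrix $R$ as $(A,L,C)$. Put $D(s)=\diag(s^{\mu_i})$, and let $V(s)$ have columns $\sum_{0\le k<\mu_i}s^{\mu_i-1-k}A^kB_i$. Then
\begin{equation}\label{e:LV}
L=(A-sI)V(s)+BD(s),\qquad CV(s)=0,
\end{equation}
that is, $P_L=P_B\smat{I&V\\0&D}$. So $(A,B,C)$ has no nonzero invariant zero. Taking Schur complements with the same top rows gives $W_L=W_BD$. Hence $W_B(0)$ has full column rank, and $0$ is not an invariant zero of $(A,B,C)$ either.

Lemma~\ref{l:design} now yields a gain $G$ that satisfies \eqref{e:design} and makes $A+GC$ Hurwitz. Since $CV=0$, we may replace $A$ by $A+GC$ in \eqref{e:LV}. This gives
\[
H_G(s)=R\,\Pi(s)^{-1}D(s),
\]
which is \eqref{e:uniform} with the stated $h_i$.
\end{proof}

The theorem allows invariant zeros at the origin, as the next example illustrates.

\begin{ex}
Let
\[
\cA=\smat{0&0&?&0\\0&0&*&0\\0&0&0&*\\ *&0&0&0},\quad
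\cL=\smat{0\\0\\ *\\0},\quad
\cC=\smat{*&0&0&0\\ *&*&0&0}.
\]
Here $\eta_1=2$ and $\cR=\smat{?\\?}$, so the test of \cite{JTC} is inconclusive. Every member has an invariant zero at the origin.

Rows $5,6,2,3$ of $\smat{\cA\\ \cC}$ color its four columns in order. With this choice, and with rows $1,4$ placed last, we find $\mu_1=1$ and
\[
\cT=\smat{*&0&?&0&0\\0&*&*&0&0\\0&0&*&*&*\\0&0&0&*&0\\ *&0&0&0&0\\ *&*&0&0&0},\qquad
\cZ=\smat{*&0&0&0&0\\0&*&0&0&0\\0&*&*&0&0\\0&0&0&*&*\\0&0&?&0&0\\ *&0&0&*&0}.
\]
Rows $5,6,2,4,3$ color both $\cT$ and $\smat{\cA+\cI&\cL\\ \cC&\cO}$, and rows $1,2,3,6,4$ color $\cZ$. So every member admits a stable observer with fault response $s/(s+1)^3$.
\end{ex}

\section{Solvability of the FDI problem when the indices vary}\label{s:vary}

We now allow $d_i>\eta_i$. If the excess is at most one, a finite combinatorial condition is still available. It uses $\cT=\cT^0$ together with the pattern $\cT^1$ from \eqref{e:T}, both for the pencil at infinity.

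A \emph{labeling} assigns a vector $(\alpha_c,\beta_c)\in\bR^2$ to each column $c$, where not all $\alpha_c$ are zero. The \emph{list} of row $r$ contains, for each $c$, the vector $(\alpha_c,\beta_c)$ marked with $\cT^0_{rc}$ and the vector $(0,\alpha_c)$ marked with $\cT^1_{rc}$. Entries marked $0$ are omitted. The labeling is \emph{balanced} if, in every list, each entry marked $*$ lies in the span of the other entries.

\begin{thm}\label{t:one}
The system $\sys$ is $1$-solvable if and only if $\cT$ is separated and there is no balanced labeling with labels in
\[
\Lambda=\{(0,0),(0,1)\}\cup\{(1,k):k=1,\dots,n+q\}.
\]
\end{thm}

\begin{proof}
By Theorem~\ref{t:nominal} we may assume that $\cT$ is separated. For a member, let $R'$ have columns $R^0_i$ where these are nonzero, and $R^1_i$ elsewhere. By Proposition~\ref{p:R}, $1$-solvability means that $R'$ has full column rank for every member.

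By Lemma~\ref{l:sep}, the nonzero columns of $R^0$ are independent. So $\ker R^0$ consists of the vectors supported on the zero columns, and any dependency in $R'$ must involve a column taken from $R^1$. Hence $R'$ is rank deficient if and only if there are $f\ne0$ and $g$ with
\[
R^0f=0,\qquad R^0g+R^1f=0.
\]
By Lemma~\ref{l:scale} and \eqref{e:expand}, the state block of $T(z)$ is invertible modulo $z^2$, with Schur complement $R^0+zR^1$. So such $f$ and $g$ exist if and only if there are $\alpha\ne0$ and $\beta$ with
\begin{equation}\label{e:chain}
T^0\alpha=0,\qquad T^0\beta+T^1\alpha=0.
\end{equation}

Row $r$ of \eqref{e:chain} is a linear relation among the entries of the list of $r$, with nonzero coefficients at the entries marked $*$. By Lemma~\ref{l:scale}(i), the coefficients are otherwise free. A real vector space is not a finite union of proper subspaces. So such a relation exists if and only if each entry marked $*$ has a nonzero coefficient in some relation, that is, lies in the span of the others. Thus $1$-solvability fails exactly when a balanced labeling exists.

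In the plane, being balanced depends only on which entries of each list are zero and which are parallel. Number the directions of the labels with $\alpha_c\ne0$, and replace the labels of the $k$th direction by $(1,k)$. Replace all other nonzero labels by $(0,1)$. This turns any balanced labeling into one with labels in $\Lambda$.
\end{proof}

It remains to explain why the search over labelings cannot be avoided, and what happens for larger excess. Recall that $\exists\bR$ is the class of problems that reduce in polynomial time to deciding existential sentences over the reals. The class $\forall\bR$ consists of their complements and contains coNP. We use two known results.
\begin{itemize}
\item Satisfiability is NP-complete for formulas in conjunctive normal form in which each clause has only positive or only negative literals \cite{Gold}.
\item Deciding whether a matroid of rank three, given by its independent sets, is representable over $\bR$ is $\exists\bR$-complete \cite{KMM}.
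\end{itemize}
Encoding a matroid by an incidence pattern is also a known idea; see \cite{DSS} for the version with cocircuits.

\begin{lem}\label{l:product}
Given patterns $\cK$ of size $m\times\ell$ and $\cX$ of size $\ell\times k$, consider the question whether $KX=0$ for some $K\in\cP(\cK)$ and $X\in\cP(\cX)$. This problem is NP-hard for $k=2$ and $\exists\bR$-hard for $k=3$.
\end{lem}

\begin{proof}
For $k=2$, take a formula of the above kind. Give $\cX$ the rows $o_1=(*,0)$ and $o_2=(0,*)$. For each variable $j$, add the rows $a_j=(?,0)$, $b_j=(0,?)$ and $g_j=(?,?)$. Each row of $\cK$ prescribes a relation among the rows of $X$. For each variable we impose
\[
{*}\,a_j+{?}\,g_j=0,\qquad {*}\,b_j+{?}\,g_j=0.
\]
These can be satisfied exactly when $a_j=0$ or $b_j=0$. For a positive clause we impose ${*}\,o_1+\sum_j{?}\,a_j=0$, and for a negative clause ${*}\,o_2+\sum_j{?}\,b_j=0$. The sums run over the variables of the clause. Such a relation can be satisfied exactly when one of the vectors in the sum is nonzero.

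A solution gives a satisfying assignment by making $j$ true when $a_j\ne0$. Conversely, given a satisfying assignment, take $a_j\ne0=b_j$ for true variables and $b_j\ne0=a_j$ for false ones.

For $k=3$, take a matroid of rank three on $\{1,\dots,\ell\}$ with basis $\{1,2,3\}$. Its circuits have at most four elements, so they can be listed in polynomial time. Give $\cK$ one row per circuit, with $*$ at its elements and $0$ elsewhere. Let the first three rows of $\cX$ form $\cI$. For $e>3$, put $\cX_{ej}=*$ if $j$ lies in the unique circuit contained in $\{1,2,3,e\}$, and $\cX_{ej}=0$ otherwise.

A real representation, written in the basis of its first three vectors, gives the rows of a matrix $X\in\cP(\cX)$. Each circuit has a relation with nonzero coefficients, and these relations give $K\in\cP(\cK)$ with $KX=0$.

Conversely, let $KX=0$. The rows of $X$ indexed by a circuit are dependent. For a basis $B$ and $e\notin B$, some circuit in $B\cup\{e\}$ contains $e$. So the rows indexed by $B$ span all rows, and they are independent because $X$ has rank three. Thus the rows of $X$ represent the matroid.
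\end{proof}

\begin{thm}\label{t:hard}
For structured systems $\sys$:
\begin{enumerate}
\item[(i)] $0$-solvability is decidable in polynomial time;
\item[(ii)] $1$-solvability is coNP-complete;
\item[(iii)] solvability, and $\sigma$-solvability for each fixed $\sigma\ge2$, are $\forall\bR$-complete.
\end{enumerate}
The lower bounds hold already for solvability of systems with two faults whose members all satisfy $d_i\le\eta_i+1$ in (ii), and $d_i\le\eta_i+2$ in (iii). They also hold if, for each member, the solving gain is required to make $A+GC$ Hurwitz.
\end{thm}

\begin{proof}
Statement (i) follows from Theorem~\ref{t:uniform}, and membership in (ii) from Theorem~\ref{t:one}.

For membership in (iii), introduce variables for a member, for the vectors $A^jL_i$ with $j<n$, and for vectors $r_1,\dots,r_q$. A formula of polynomial size states that $r_i$ is the first nonzero vector among the $CA^jL_i$, or is zero if there is none. For $\sigma$-solvability, use only $j<\eta_i+\sigma$. By Proposition~\ref{p:R}, the property fails exactly when these variables can be chosen with $\sum_if_ir_i=0$ for some $f\ne0$.

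For the lower bounds, let $\cK$ and $\cX$ be as in Lemma~\ref{l:product}. Take states $u_1,\dots,u_k$, $v_1,\dots,v_\ell$ and $w$, with
\begin{gather*}
\dot u_1={*}\,f_1,\qquad \dot u_{j+1}={*}\,u_j\quad(j<k),\\
\dot v=Xu,\qquad \dot w={*}\,u_k+{*}\,f_2,\\
y'=Kv,\qquad y''={*}\,w,
\end{gather*}
where $X\in\cP(\cX)$ and $K\in\cP(\cK)$. In addition, let each $u_j$ and each $v_e$ drive its own chain of $k+1$ integrators, the last of which is measured by its own sensor. All coefficients in these chains and sensors are $*$.

Fix a member. We have $d_2=1$, and $CL_2$ spans the $y''$-axis. Also $CL_1=0$. For $1\le j\le k$, the vector $CA^jL_1$ vanishes at the additional sensors. Its $y'$-part is $KX_j$ times a nonzero number, and its $y''$-part is nonzero exactly when $j=k$. Hence
\[
2\le\eta_1\le d_1\le k+1,
\]
so $d_1\le\eta_1+k-1$. Moreover, the two columns of $R$ are dependent if and only if $KX=0$. The lower bounds now follow from Lemma~\ref{l:product}.

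Finally, let $(A-\lambda I)x+Lf=0$ and $Cx=0$. Going backwards along the additional chains shows that their states vanish and that $u=0$ and $v=0$. The output $y''$ gives $w=0$, and then $f=0$. So no member has an invariant zero. By Lemma~\ref{l:design}, every solvable member admits a solving gain with $A+GC$ Hurwitz.
\end{proof}

\section{Conclusion}\label{s:con}

We have given exact polynomial-time graph conditions for three forms of the FDI problem for linear structured systems: solvability of all nominal members, uniform solvability, and uniform solvability with stable observers. The first two sharpen the necessary and the sufficient condition of \cite{JTC}. They decide the original problem whenever the indices are constant on the family. We have also given an exact finite condition for indices that rise by at most one.

For unrestricted solvability a gap remains between colorability and separation of $\cT$. By Theorem~\ref{t:hard}, no polynomial-time test closes it unless $\mathrm P=\mathrm{NP}$. It would be useful to find classes of graphs on which varying indices can be handled efficiently. Patterns with prescribed equalities between entries are another open direction, since our proofs vary the entries independently.

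\begin{thebibliography}{99}
\bibitem{M86} M.-A. Massoumnia, ``A geometric approach to the synthesis of failure detection filters,'' \emph{IEEE Trans. Autom. Control}, vol.~31, no.~9, 1986.
\bibitem{JWTC} J.~Jia, H.~J. van Waarde, H.~L. Trentelman, and M.~K. Camlibel, ``A unifying framework for strong structural controllability,'' arXiv:1903.03353, 2019.
\bibitem{CDSM} C.~Commault, J.-M. Dion, O.~Sename, and R.~Motyeian, ``Observer-based fault detection and isolation for structured systems,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~12, 2002.
\bibitem{REC} P.~Rapisarda, A.~R.~F. Everts, and M.~K. Camlibel, ``Fault detection and isolation for systems defined over graphs,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.
\bibitem{JTC} J.~Jia, H.~L. Trentelman, and M.~K. Camlibel, ``Fault detection and isolation for linear structured systems,'' arXiv:2003.01502, 2020.
\bibitem{SWCT} B.~M. Shali, H.~J. van Waarde, M.~K. Camlibel, and H.~L. Trentelman, ``Properties of pattern matrices with applications to structured systems,'' arXiv:2011.12158, 2020.
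\bibitem{Mu} K.~Murota, \emph{Matrices and Matroids for Systems Analysis}. Springer, 2000.
\bibitem{WTC} H.~J. van Waarde, P.~Tesi, and M.~K. Camlibel, ``Necessary and sufficient topological conditions for identifiability of dynamical networks,'' arXiv:1807.09141, 2018.
\bibitem{WCT} H.~J. van Waarde, M.~K. Camlibel, and H.~L. Trentelman, ``A distance-based approach to strong target control of dynamical networks,'' arXiv:1608.02256, 2016.
\bibitem{FW} P.~L. Falb and W.~A. Wolovich, ``Decoupling in the design and synthesis of multivariable control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~12, no.~6, 1967.
\bibitem{Gold} E.~M. Gold, ``Complexity of automaton identification from given data,'' \emph{Information and Control}, vol.~37, no.~3, 1978.
\bibitem{KMM} E.~J. Kim, A.~de Mesmay, and T.~Miltzow, ``Representing matroids over the reals is $\exists\mathbb R$-complete,'' \emph{Discrete Math. Theor. Comput. Sci.}, vol.~26, no.~2, paper 10, 2024.
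\bibitem{DSS} M.~Develin, F.~Santos, and B.~Sturmfels, ``On the rank of a tropical matrix,'' in \emph{Combinatorial and Computational Geometry}, MSRI Publ., vol.~52. Cambridge Univ. Press, 2005.
\end{thebibliography}

\end{document}
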